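# Sharp Stability Rates for Systemic Optimal Risk Transfer Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how far the transfers in a Systemic Optimal Risk Transfer Equilibrium (SORTE) can move when the welfare weights are perturbed. The utilities are fixed $C^2$ functions whose absolute risk aversion is at least a positive multiple of $1/(1+|x|)$. The worst case is taken over all constraint cones and all risks bounded by a given constant. Either the perturbation only shifts cash, or the modulus of continuity is given by an explicit finite dimensional supremum.

Consider $N$ identical agents with marginal utility comparable to $e^{-x}$ and nonconstant risk aversion lying between two positive constants. Their transfers are uniformly Lipschitz in $L^1(P)$ if and only if $N\le4$. For $N\ge5$ the sharp modulus is $\varepsilon^{4/N}(\log\frac1\varepsilon)^{2/N-1}$, and there is a single economy whose equilibrium traces a nowhere differentiable curve of Hausdorff dimension $N/4$. For exponential utilities, where weights only shift cash, we find the sharp modulus with respect to the risk aversions.

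## 1 Introduction

We study the rate at which a Systemic Optimal Risk Transfer Equilibrium responds to a change in the utility functions of the agents.

The SORTE was introduced by Biagini, Doldi, Fouque, Frittelli and Meyer-Brandis [2], building on Bühlmann's risk exchange [3]. There are $N$ agents with utilities $u_n$ and risks $X^n$. They receive random **transfers** $Y^n$ with a prescribed sum, and the vector $Y$ must lie in a convex cone $\mathcal B$. Agent $n$ optimizes under a **pricing measure** $Q^n$ and a **budget** $a^n$. The budgets are chosen to maximize the sum of the expected utilities.

The equilibrium therefore changes when $u_n$ is multiplied by a weight $\gamma_n$. For exponential utilities, [2, Proposition 5.6] shows that the weights only translate $Y$ by an explicit constant vector. For general utilities, the dependence on the weights and the stability with respect to the utilities are left open in [2, Remark 1.3].

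We show how much of the stability of the exponential case survives. Throughout, the risks are bounded by a fixed constant and the utilities satisfy the smoothness and growth condition in Assumption 2.1. The main results are the following.

1. **The exact modulus.** Change the logarithms of the weights by $\varepsilon$, in a direction that does not merely shift cash. The largest probability with which the vector of final wealths can move from $w$ to $\tilde w$ is comparable to $1/K_\varepsilon(w,\tilde w)$, for an explicit function $K_\varepsilon$. This gives the optimal modulus in every $L^q(P)$, $1\le q<\infty$. The lower bound needs only $2N+5$ states and two contracts besides cash.

2. **A threshold at four agents.** For utilities with exponential or power tails we compute the modulus in closed form. For identical agents with $u'(x)=e^{-x}(1-\frac12\tanh x)$, for instance, the modulus in $L^1(P)$ is
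$$\varepsilon\quad\text{if }N\le4,\qquad\qquad \varepsilon^{4/N}\big(\log\tfrac1\varepsilon\big)^{2/N-1}\quad\text{if }N\ge5.$$
For these agents the pricing measures are Lipschitz in total variation, while the budgets admit no uniform modulus at all.

3. **A single economy.** One economy attains the worst case in $L^1(P)$, up to a squared logarithm, at every pair of points of a segment of logarithmic weights.

4. **Exponential utilities.** With respect to the risk aversions, the worst case is never better than Hölder of order $1/2$. For $N\ge5$ initially identical agents the exponent is $2/N$.

**Remark 1.1.** The exponent $4/N$ has a simple heuristic explanation. On an event of probability $p$, each of $N-2$ agents can bear a loss of about $\log(1/p)$. The other two agents receive this money, so their marginal utility is about $p^{(N-2)/2}$. Moving one unit between them on that event costs the system about $p^{N/2}$. Adapting to new weights can be worth $\varepsilon^2$, which pays for the move when $p=\varepsilon^{4/N}$. The main task is to realize this in an exact equilibrium, with prescribed utilities and bounded risks.

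**Review of literature:** Existence and uniqueness of a SORTE are established in [2], and extended to multivariate utilities by Doldi and Frittelli [5]. Transfers generated by finitely many instruments, as in our finite examples, appear in Filipović and Kupper [6].

For a single investor, continuity with respect to preferences is studied by Jouini and Napp [7], Carassus and Rásonyi [4], Larsen [11], and Kardaras and Žitković [8]. Kramkov and Sîrbu [10] and Mostovyi and Sîrbu [12] develop a sensitivity analysis under two-sided bounds on relative risk aversion. Assumption 2.1 is a version of their lower bound on the whole line.

The closest quantitative work is Xing [13], who treats one investor with nearly exponential utility and measures errors under the minimal entropy measure. He tests each of two optimizers against the pricing measure of the other, and our upper bounds start from the same device. His estimates also distinguish a perturbation of the ratio of marginal utilities, which enters quadratically, from one of the risk aversion, which enters linearly. Here the clearing condition lets us measure errors under $P$, and we prove matching lower bounds. We know of no earlier sharp rates for a SORTE beyond the translation formula of [2].

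Our constructions use two classical tools: the convex hull approach to moment problems (Kemperman [9]), and the use of one oscillation for each dyadic scale, as in Assouad [1].

## 2 Notations

Fix $N\ge2$ and $M>0$. On $\mathbb R^N$, $|\cdot|$ is the $\ell^1$ norm, $(e_n)$ is the canonical basis and $\mathbf 1=\sum_ne_n$. Products and functions of vectors are taken componentwise, so that $u'(w)=(u_n'(w^n))_n$. Set
$$H:=\Big\{h\in\mathbb R^N:\sum_nh^n=0\Big\},\qquad S:=[-M,M]^N+H,$$
and let $\Pi$ be the orthogonal projection onto $H$.

**Assumption 2.1.** Each $u_n:\mathbb R\to\mathbb R$ is $C^2$ with $u_n'>0$. For some $c_0>0$, the risk aversion $\alpha_n:=-u_n''/u_n'$ satisfies $\alpha_n(x)\ge c_0/(1+|x|)$ for all $x$.

This assumption is always in force. By Lemma A.1, it implies the conditions on utilities in [2].

An **economy** consists of a probability space, a risk vector $X$ with values in $[-M,M]^N$, and a convex cone $\mathcal B$ of random vectors. As in [2], every $Y\in\mathcal B$ has a deterministic sum, $\mathcal B$ is closed in probability, and $\mathcal B+\mathbb R^N=\mathcal B$. We write $\mathcal B_H$ for the $H$-valued elements of $\mathcal B$. We take the total budget to be $0$, since any other value can be absorbed into $X$ by enlarging $M$.

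Let $v_n(y):=\sup_x\{u_n(x)-xy\}$, and let $M^\Phi$ be the product of the Orlicz hearts of the functions $u_n(0)-u_n(-|x|)$. The set $\mathcal Q_v$ consists of the vectors of probability measures $Q\ll P$, with densities in the dual of $M^\Phi$, such that $\sum_n\mathbb E[v_n(dQ^n/dP)]<\infty$ and
$$\sum_nE_{Q^n}[Y^n]\le0\qquad\text{for all }Y\in\mathcal B_H\cap M^\Phi .$$
Set $\mathcal L^n:=\bigcap_{Q\in\mathcal Q_v}L^1(Q^n)$ and $\mathcal L:=\prod_n\mathcal L^n$.

**Definition 2.2** ([2]). A **SORTE** is a triple $(Y,Q,a)\in\mathcal L\times\mathcal Q_v\times\mathbb R^N$ such that:

1. $Y^n$ maximizes $\mathbb E[u_n(X^n+\cdot)]$ over $\mathcal L^n$ subject to $E_{Q^n}[\,\cdot\,]\le a^n$;
2. $a$ maximizes the sum of these $N$ optimal values subject to $\sum_na^n\le0$;
3. $Y\in\mathcal B_H$.

We write $W:=X+Y$ and $Z:=u'(W)$. By Lemma A.2, every SORTE satisfies, for some $\lambda>0$,
$$Z=\lambda\frac{dQ}{dP},\qquad a^n=E_{Q^n}[Y^n],\qquad \mathbb E\langle Z,Y\rangle=0. \tag{1}$$

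**Theorem 2.3** ([2, Theorems 4.5 and 4.12]). *The functional $\sum_n\mathbb E[u_n(X^n+Y^n)]$ has a unique maximizer on*
$$\overline{\mathcal B}:=\Big\{Y\in\mathcal L:\ \sum_nE_{Q^n}[Y^n]\le0\ \text{ for all }Q\in\mathcal Q_v\Big\},$$
*and this maximizer is the transfer vector of a SORTE.*

We call this equilibrium **the** SORTE. There is no other one if $\mathcal B$ is closed under truncation [2, Theorem 4.17], and we will check that there is no other one in the economies we construct. A tilde marks the objects associated with a second utility profile $\tilde u$.

The positive constants $c,C$ may change from line to line. They may depend on $N$, $M$, $u$, and on the direction $g$ and the exponent $q$ introduced below. They never depend on the economy or on $\varepsilon$. The symbol $\asymp$ denotes two-sided bounds with such constants, for small $\varepsilon$ when $\varepsilon$ is involved.

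For $w\in S$ and $\tilde w\in w+H$, which we call an **admissible pair**, define
$$\Psi(w):=1+\sum_n(w^n)^-u_n'(w^n),\qquad D(w,\tilde w):=\sum_nd_n(w^n,\tilde w^n),$$
where $d_n(x,y):=(u_n'(x)-u_n'(y))(y-x)\ge0$, and
$$K_\varepsilon(w,\tilde w):=\Psi(w)+\Psi(\tilde w)+\varepsilon^{-2}D(w,\tilde w).$$
On $S$ we have $|w|\le NM+2\sum_n(w^n)^-\le C\Psi(w)$. Treating the cases $w^n\ge-1$ and $w^n<-1$ separately, we obtain
$$\sum_n(1+|w^n|)\big(1+u_n'(w^n)\big)\le C\Psi(w),\qquad w\in S. \tag{2}$$

## 3 On the stability of a SORTE

### 3.1 The exact modulus

**Theorem 3.1.** *Let $0<\varepsilon\le1/8$. Let $\tilde u$ satisfy Assumption 2.1, with any constant, and suppose that $|\log(\tilde u_n'/u_n')|\le\varepsilon$ for all $n$. Then in every economy*
$$\mathbb E\big[K_\varepsilon(W,\widetilde W)\big]\le C .$$

Fix $g\in[-1,1]^N$, and denote by $Y_t,W_t,a_t$ the equilibrium quantities for the weighted utilities $e^{tg^n}u_n$. Define the linear space
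$$T:=\{g\in\mathbb R^N:\ \text{there are }\kappa\in\mathbb R,\ h\in H\text{ with }g^n+\kappa=h^n\alpha_n(x)\text{ for all }n,x\}.$$
If $g\in T$, then $e^{tg}u'(w+th)=e^{-t\kappa}u'(w)$. Since $\overline{\mathcal B}+H=\overline{\mathcal B}$, it follows that $Y_t=Y_0+th$ in every economy.

If all the $\alpha_n$ are constant, then $T=\mathbb R^N$, which is the situation of [2, Proposition 5.6]. If some $\alpha_n$ is not constant, then necessarily $h^n=0$, so $\dim T<N$. If none is constant, then $T=\mathbb R\mathbf 1$. In every direction outside $T$, Theorem 3.1 is optimal.

**Theorem 3.2.** *Let $g\notin T$. There are $c,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$ and every admissible pair $(w,\tilde w)$, some economy satisfies*
$$P\big(W_0=w,\ W_\varepsilon=\tilde w\big)\ge\frac{c}{K_\varepsilon(w,\tilde w)} .$$
*This economy has at most $2N+5$ states, and $\mathcal B$ is the linear span of $\mathbb R^N$ and two random vectors.*

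**Corollary 3.3.** *Let $g\notin T$. For every Borel function $\ell\ge0$, with constants independent of $\ell$,*
$$\sup_{\text{economies}}\mathbb E[\ell(W_0,W_\varepsilon)]\ \asymp\ \sup_{(w,\tilde w)\text{ admissible}}\frac{\ell(w,\tilde w)}{K_\varepsilon(w,\tilde w)} .$$

*Proof.* For the upper bound, integrate $\ell\le K_\varepsilon\sup(\ell/K_\varepsilon)$ and use Theorem 3.1. The lower bound follows from Theorem 3.2. ∎

In particular, for $q\ge1$ the worst value of $\mathbb E|Y_\varepsilon-Y_0|^q$ is comparable to
$$m_q(\varepsilon):=\sup_{(w,\tilde w)\text{ admissible}}\frac{|w-\tilde w|^q}{K_\varepsilon(w,\tilde w)} .$$

### 3.2 A single economy

**Theorem 3.4.** *Let $g\notin T$. There are $t_0\in(0,1/8]$ and an economy, with a unique SORTE for each $t\in[0,t_0]$, such that*
$$c\,\frac{m_1(t-s)}{\log^2(t-s)}\le\mathbb E|Y_t-Y_s|\le C\,m_1(t-s)\qquad\text{for all }0\le s<t\le t_0 .$$
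*If $m_1(\varepsilon)=\varepsilon^{\theta+o(1)}$ with $0<\theta<1$, then the curve $t\mapsto Y_t$ in $L^1(P)^N$ is nowhere differentiable and its image has Hausdorff dimension $1/\theta$.*

### 3.3 Explicit formulas

We say that $u$ has **exponential tails** if $c\le\alpha_n\le C$ and there are $\tau_n^\pm>0$ such that
$$u_n'(x)\asymp e^{-x/\tau_n^+}\ \ (x\ge0),\qquad u_n'(x)\asymp e^{-x/\tau_n^-}\ \ (x\le0).$$
In this case we set
$$r:=\min_{i\ne j}\ \frac{\tau_i^++\tau_j^+}{\tau_i^++\tau_j^++\sum_{k\ne i,j}\tau_k^-}\ \in(0,1].$$

**Theorem 3.5.**

1. *We always have $m_q(\varepsilon)\ge c\varepsilon^q$ and $m_1(\varepsilon)\to0$ as $\varepsilon\to0$. If $N=2$, then $m_1(\varepsilon)\asymp\varepsilon$.*
2. *If $u$ has exponential tails, then*
$$m_q(\varepsilon)\asymp\begin{cases}\varepsilon^q,&q\le2r,\\ \varepsilon^{2r}\big(\log\frac1\varepsilon\big)^{r-1},&q>2r.\end{cases}$$
3. *Let $N\ge3$ and $\mu,\nu>0$. Suppose that $u_n'(-x)\asymp(1+x)^\mu$ and $u_n'(x)\asymp(1+x)^{-\nu}$ for $x\ge0$ and all $n$. Then $m_1(\varepsilon)\asymp\varepsilon^\theta$, where $\theta=\min\{1,2\mu/(\mu+\nu)\}$.*
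4. *Let $N\ge3$, and let $\omega$ be a positive function with $\omega(0+)=0$. There is a common utility, with nonconstant risk aversion, for which $\limsup_{\varepsilon\to0}m_1(\varepsilon)/\omega(\varepsilon)=\infty$.*

**Example 3.6.** Let $u_n'(x)=e^{-x}(1-b\tanh x)$ for all $n$, where $b\in(0,1)$ may be arbitrarily small. Then $T=\mathbb R\mathbf 1$ and $r=2/N$. The same holds for any common utility with nonconstant risk aversion and exponential tails such that $\tau^+=\tau^-$. The transfers are uniformly Lipschitz in $L^1(P)$ exactly when $N\le4$. For $N\ge5$, varying the weight of one agent in the economy of Theorem 3.4 produces a curve of dimension $N/4$.

The other two components of the equilibrium behave differently.

**Proposition 3.7.** *Suppose that $u$ has exponential tails.*

1. *In the setting of Theorem 3.1, $\mathbb E|dQ/dP-d\widetilde Q/dP|\le C\varepsilon$.*
2. *If $g\notin T$, then for every small $\varepsilon>0$ there is a finite economy with $|a_\varepsilon^1-a_0^1|\ge c$.*

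The proofs are given in Sections 4 and 5. Exponential utilities are treated in Section 6.

## 4 Proof of Theorems 3.1, 3.2 and 3.4

### 4.1 Scheme of the proof

1. The upper bound follows from (1) by comparing the two equilibria.
2. For the lower bound, we reduce the construction of a pair of equilibria to $2N+2$ moment conditions (Lemma 4.2).
3. When $g\notin T$, a fixed finite family of states can cancel any small error in these conditions (Lemmas 4.3 and 4.4).
4. We insert the move from $w$ to $\tilde w$ together with the reverse move. Their errors largely cancel, leaving at most $CK_\varepsilon(w,\tilde w)$.
5. For Theorem 3.4 we replace the two moves by a periodic oscillation, and combine one economy for each scale.

### 4.2 The upper bound

*Proof of Theorem 3.1.*

**STEP 1.** There is $R\ge2M$, depending only on $u$ and $M$, such that $\tilde u_n'\le1$ on $[R,\infty)$ and $\tilde u_n'\ge2$ on $(-\infty,-R]$. Considering these two half-lines and $[-R,R]$ separately gives
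$$(\tilde u_n'(y)-1)(x-y)\ge\tfrac14y^-\tilde u_n'(y)-C,\qquad |x|\le M,\ y\in\mathbb R.$$
Take $x=X^n$, $y=\widetilde W^n$ and sum over $n$. As $\sum_n\widetilde Y^n=0$, the left side becomes $-\langle\widetilde Z,\widetilde Y\rangle$, which has mean zero by (1). The same argument applies to $u$, so
$$\mathbb E[\Psi(W)+\Psi(\widetilde W)]\le C. \tag{3}$$

**STEP 2.** By Lemma A.1, the profiles $u$ and $\tilde u$ give the same sets $\mathcal Q_v$ and $\overline{\mathcal B}$. Hence (1) and Theorem 2.3 yield
$$\mathbb E\langle Z-\widetilde Z,\widetilde W-W\rangle=\mathbb E\langle Z,\widetilde Y\rangle+\mathbb E\langle\widetilde Z,Y\rangle\le0. \tag{4}$$

**STEP 3.** Put $\psi_n(x):=(1+|x|)u_n'(x)$. We claim that, if $|\log\gamma|\le\varepsilon$, then
$$(u_n'(x)-\gamma u_n'(y))(y-x)\ge\tfrac12d_n(x,y)-C\varepsilon^2(\psi_n(x)+\psi_n(y)). \tag{5}$$
Let $\zeta:=\max\{u_n'(x),u_n'(y)\}$ and $\rho:=|u_n'(x)-u_n'(y)|/\zeta$. Then $d_n(x,y)=\rho\zeta|x-y|$, and the left side of (5) is at least $d_n(x,y)-2\varepsilon\zeta|x-y|$. This proves the claim when $\rho\ge4\varepsilon$.

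Otherwise $\rho<4\varepsilon\le1/2$. Then $\zeta\le2\min\{u_n'(x),u_n'(y)\}$, and Assumption 2.1 gives
$$\frac{c_0|x-y|}{1+\max\{|x|,|y|\}}\le-\log(1-\rho)\le8\varepsilon .$$
Thus $2\varepsilon\zeta|x-y|\le32c_0^{-1}\varepsilon^2(\psi_n(x)+\psi_n(y))$, and (5) follows.

Apply (5) with $x=W^n$, $y=\widetilde W^n$ and $\gamma=\tilde u_n'(y)/u_n'(y)$. By (2), (3) and (4) we obtain $\mathbb E[D(W,\widetilde W)]\le C\varepsilon^2$. Together with (3), this proves the theorem. ∎

### 4.3 A moment problem

**Lemma 4.1.** *Suppose that every element of $\mathcal B$ is bounded. Let $Y\in\mathcal B_H$ satisfy*
$$\mathbb E\langle u'(X+Y),V-Y\rangle\le0\qquad\text{for all }V\in\mathcal B_H .$$
*Then the SORTE is unique and its transfer vector is $Y$.*

*Proof.* Let $\widehat Y$ belong to any SORTE. Since $Y$ is bounded, (1) and the definition of $\mathcal Q_v$ give $\mathbb E\langle u'(X+\widehat Y),Y-\widehat Y\rangle\le0$. Adding the hypothesis with $V=\widehat Y$, we get $\mathbb E[D(X+Y,X+\widehat Y)]\le0$. So $\widehat Y=Y$, and (1) determines $Q$ and $a$. ∎

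A **scenario** is a triple $(w,\tilde w,x)$ with $x\in[-M,M]^N$ and $w,\tilde w\in x+H$. Given $\tilde u$ and $\varepsilon$, set $z:=u'(w)$, $\tilde z:=\tilde u'(\tilde w)$ and
$$F_\varepsilon(w,\tilde w,x):=\Big(\Pi z,\ \langle z,w-x\rangle,\ \frac{\Pi(\tilde z-z)}{\varepsilon},\ \frac{\langle\tilde z-z,w-x\rangle}{\varepsilon},\ \frac{\langle z,\tilde w-w\rangle}{\varepsilon},\ \frac{\langle\tilde z-z,\tilde w-w\rangle}{\varepsilon^2}\Big).$$
This vector lies in $E:=H\times\mathbb R\times H\times\mathbb R^3$, a space of dimension $2N+2$.

**Lemma 4.2.** *Let $(W,\widetilde W,X)$ be a random scenario on a finite probability space, with $\mathbb E[F_\varepsilon(W,\widetilde W,X)]=0$. Set $Y:=W-X$, $\widetilde Y:=\widetilde W-X$ and $\mathcal B:=\mathbb R^N+\operatorname{span}\{Y,\widetilde Y\}$. Then $Y$ and $\widetilde Y$ are the equilibrium transfers for $u$ and $\tilde u$, respectively.*

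*Proof.* By the first and third conditions, $Z$ and $\widetilde Z$ are orthogonal in $L^2(P)^N$ to the constant vectors in $H$. By the second and fourth they are orthogonal to $Y$, and by the last two they are orthogonal to $\widetilde Y-Y$. So both are orthogonal to $\mathcal B_H$, and Lemma 4.1 applies. ∎

Now let $\tilde u=e^{\varepsilon g}u$. A **tangent scenario** is a triple $(w,h,x)$ with $x\in[-M,M]^N$, $w\in x+H$ and $h\in H$. With $\dot z:=z(g-\alpha(w)h)$, we have
$$\lim_{\varepsilon\to0}F_\varepsilon(w,w+\varepsilon h,x)=F(w,h,x):=\big(\Pi z,\langle z,w-x\rangle,\Pi\dot z,\langle\dot z,w-x\rangle,\langle z,h\rangle,\langle\dot z,h\rangle\big). \tag{6}$$
Each $u_n'$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Hence there are $w_*\in H$ and $\lambda_*>0$ with $u'(w_*)=\lambda_*\mathbf 1$.

**Lemma 4.3.** *Suppose that a linear functional on $E$ is nonnegative on the range of $F$. If $g\notin T$, it is zero. If $g=0$, it is a nonpositive multiple of the last coordinate.*

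*Proof.* The composition of the functional with $F$ has the form
$$G(w,h,x)=\langle z,\ b_0+k_0(w-x)+f_0h\rangle+\langle\dot z,\ b_1+k_1(w-x)+f_1h\rangle\ \ge0,$$
with $b_0,b_1\in H$ and real $k_0,k_1,f_0,f_1$. Let $\alpha_*:=\alpha(w_*)$, and choose $h_*\in H$ with $g-\alpha_*h_*\in\mathbb R\mathbf 1$. We will use that a vector $y\in H$ with $\alpha_*y\perp H$ must vanish, because $\langle\alpha_*y,y\rangle=0$.

For $x\in H\cap[-M,M]^N$ we have
$$G(w_*,h,x)=-\lambda_*\langle\alpha_*(h-h_*),\ b_1+k_1(w_*-x)+f_1h\rangle .$$
This nonnegative function of $h\in H$ vanishes at $h_*$, and so does its derivative. Thus $b_1+k_1(w_*-x)+f_1h_*=0$. Varying $x$ gives $k_1=0$ and $b_1=-f_1h_*$. The last display then shows that $f_1\le0$.

Next, for the same $x$ and for $w\in H$,
$$G(w,h_*,x)=\langle u'(w),\ b_0+k_0(w-x)+f_0h_*\rangle .$$
This vanishes at $w_*$, where its derivative in a direction $y\in H$ is $-\lambda_*\langle\alpha_*y,\,b_0+k_0(w_*-x)+f_0h_*\rangle$. As before, $k_0=0$ and $b_0=-f_0h_*$.

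We are left with $G=\langle f_0z+f_1\dot z,\ h-h_*\rangle\ge0$ for all $w\in S$ and $h\in H$. Differentiating at $h=h_*$ shows that the functions
$$\chi_n:=(f_0+f_1g^n)u_n'+f_1h_*^nu_n''$$
satisfy $\chi_1(w^1)=\dots=\chi_N(w^N)$ on $S$. Every real number is the $n$-th coordinate of an interior point of $S$, and at such a point that coordinate can be varied alone. So each $\chi_n$ is locally constant, hence constant. The constant is $0$, since $u_n'(+\infty)=0$ and therefore $u_n''\to0$ along some sequence tending to $+\infty$. Consequently
$$f_0+f_1g^n=f_1h_*^n\,\alpha_n(\cdot)\qquad\text{for all }n .$$
If $g\notin T$, this forces $f_1=0$. Then $f_0=0$ and $b_0=b_1=0$. If $g=0$, then $h_*=0$, so again $f_0=0$ and $b_0=b_1=0$. ∎

**Lemma 4.4.** *Let $g\notin T$. There are $\delta>0$ and finitely many tangent scenarios $(w_i,h_i,x_i)$ such that the convex hull of the vectors $F(w_i,h_i,x_i)$ contains the ball of radius $2\delta$ about $0$. For small $\varepsilon$, the convex hull of the vectors $F_\varepsilon(w_i,w_i+\varepsilon h_i,x_i)$ contains the ball of radius $\delta$.*

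*Proof.* By Lemma 4.3 and separation, $0$ is interior to the convex hull of the range of $F$. Take a simplex around $0$ inside this hull, and write its vertices as finite convex combinations. This gives the first claim. The second follows from (6) by comparing the support functions of the two hulls. ∎

*Proof of Theorem 3.2.* Choose $x\in[-M,M]^N\cap(w+H)$. Write $\gamma:=e^{\varepsilon g}$, $z:=u'(w)$, $y:=u'(\tilde w)$, $D:=D(w,\tilde w)$ and $D_\gamma:=\sum_n\gamma^nd_n(w^n,\tilde w^n)$. The six components of
$$R_\varepsilon:=F_\varepsilon(w,\tilde w,x)+F_\varepsilon(\tilde w,w,x)$$
are
$$\Pi(z+y),\qquad\langle z,w-x\rangle+\langle y,\tilde w-x\rangle,\qquad\frac{\Pi\big((\gamma-\mathbf 1)(z+y)\big)}{\varepsilon},$$
$$\frac{\langle(\gamma-\mathbf 1)z,w-x\rangle+\langle(\gamma-\mathbf 1)y,\tilde w-x\rangle+D_\gamma}{\varepsilon},\qquad\frac D\varepsilon,\qquad-\frac{D+D_\gamma}{\varepsilon^2}.$$
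Since $|\gamma-\mathbf 1|\le C\varepsilon$, (2) gives
$$|R_\varepsilon|\le CK_\varepsilon(w,\tilde w). \tag{7}$$
Take $p:=c/K_\varepsilon(w,\tilde w)$, with $c$ so small that $p\le1$ and $p|R_\varepsilon|\le\delta$. By Lemma 4.4 and Carathéodory's theorem, $-pR_\varepsilon$ is a convex combination of the values of $F_\varepsilon$ at no more than $2N+3$ scenarios.

Use the coefficients as masses, add the scenarios $(w,\tilde w,x)$ and $(\tilde w,w,x)$ with mass $p$ each, and divide all masses by $1+2p$. Lemma 4.2 applies, and $(w,\tilde w,x)$ has probability at least $p/3$. ∎

### 4.4 Oscillating equilibria

**Proposition 4.5.** *Let $g\notin T$. There are $t_0\in(0,1/8]$ and $c>0$ with the following property. For every $\varepsilon\in(0,1]$ and every admissible pair $(w,\tilde w)$, there is an economy in which all elements of $\mathcal B$ are bounded and*
$$\mathbb E|Y_t-Y_s|\ge c\,\frac{|w-\tilde w|}{K_\varepsilon(w,\tilde w)}\qquad\text{for }s,t\in[0,t_0],\ \ \frac\varepsilon4\le|t-s|\le\frac\varepsilon2 .$$

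*Proof.*

**STEP 1 (A finite family of states).** Fix a nonzero $x_\circ\in H\cap[-M,M]^N$. Add to the family of Lemma 4.4 the tangent scenarios $(w_*,0,0)$ and $(w_*,0,x_\circ)$, and label them $i=1,2$. An interior point of the convex hull of a finite set is a combination of all its points with positive coefficients. So there are $\pi_i^0>0$ and $\eta>0$ with
$$\sum_i\pi_i^0F(w_i,h_i,x_i)=(0,0,0,0,0,2\eta). \tag{8}$$
Consider the linear map that sends a family $(y_i)$ of vectors of $H$ to
$$\sum_i\pi_i^0\Big(\Pi(u''(w_i)y_i),\ \langle u''(w_i)y_i,w_i-x_i\rangle,\ \langle u'(w_i),y_i\rangle\Big)\in H\times\mathbb R^2. \tag{9}$$
This map is onto. Indeed, if $(b,k,f)$ is orthogonal to its range, then $u''(w_i)(b+k(w_i-x_i))+fu'(w_i)\perp H$ for all $i$. The indices $i=1,2$ give $b=0$ and $k=0$. Since $\Pi u'(w_i)\ne0$ for some $i$, also $f=0$.

**STEP 2 (Motion of these states).** Let $\rho,\sigma\in\mathbb R^N$ be small parameters. We look for masses $\pi_i>0$ and $C^1$ paths $w_i(t)\in w_i+H$ starting at $w_i$. Writing $z_i(t):=e^{tg}u'(w_i(t))$, we require
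$$\Pi\Big(\sum_i\pi_iz_i(t)+e^{tg}\rho\Big)=0,\qquad\sum_i\pi_i\langle z_i(t),w_i(t)-x_i\rangle+\langle e^{tg},\sigma\rangle=0, \tag{10}$$
$$\sum_i\pi_i\langle z_i(t),\dot w_i(t)\rangle=0. \tag{11}$$
The first two components of the vectors $F(w_i,h_i,x_i)$ span $H\times\mathbb R$. We can therefore choose $\pi$ as an affine function of $(\rho,\sigma)$, equal to $\pi^0$ at the origin, so that (10) holds at $t=0$. It then suffices to impose (11) together with
$$\Pi\Big(\sum_i\pi_i\dot z_i(t)+ge^{tg}\rho\Big)=0,\qquad\sum_i\pi_i\langle\dot z_i(t),w_i(t)-x_i\rangle+\langle ge^{tg},\sigma\rangle=0,$$
where $\dot z_i(t)=gz_i(t)+e^{tg}u''(w_i(t))\dot w_i(t)$.

These are linear equations for the velocities. Their coefficients are continuous in time, positions and parameters. At $t=0$, $\rho=\sigma=0$ and the initial positions, they are solved by $(h_i)$, by (8), and their linear part is the surjection (9). Near that point, the solution closest to $(h_i)$ in the Euclidean norm is therefore a bounded continuous function of time, positions and parameters. Peano's theorem gives paths on a common interval $[0,t_0]$ for all $|\rho|+|\sigma|\le\rho_0$, with $t_0,\rho_0>0$.

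By decreasing $t_0$ and $\rho_0$, we keep masses, positions and velocities as close as we wish to $\pi_i^0$, $w_i$ and $h_i$. By (8) we may thus assume that $\sum_i\pi_i\langle\dot z_i(t'),\dot w_i(t'')\rangle\ge\eta$ for all $t',t''\in[0,t_0]$. Using (11), for all $s,t\in[0,t_0]$ we get
$$\sum_i\pi_i\langle z_i(t),w_i(s)-w_i(t)\rangle=-\int_t^s\!\!\int_t^{t''}\sum_i\pi_i\langle\dot z_i(t'),\dot w_i(t'')\rangle\,dt'\,dt''\le-\frac\eta2(s-t)^2. \tag{12}$$
The constants $t_0,\rho_0,\eta$ do not depend on $\varepsilon$, $w$ or $\tilde w$.

**STEP 3 (The oscillation).** Write $K:=K_\varepsilon(w,\tilde w)$ and choose $x\in[-M,M]^N\cap(w+H)$. For $\xi$ on the circle $\mathbb R/\mathbb Z$, set
$$V_t(\xi):=w+2\operatorname{dist}(\xi+t/\varepsilon,\mathbb Z)\,(\tilde w-w).$$
Under Lebesgue measure, the law of $V_t$ does not depend on $t$. The reflection $\xi\mapsto-\xi-(s+t)/\varepsilon$ interchanges $V_s$ and $V_t$. Also,
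$$|V_t^n-V_s^n|\le\frac{2|t-s|}{\varepsilon}|w^n-\tilde w^n|,\qquad\int|u_n'(V_t^n)-u_n'(V_s^n)|\,d\xi\le\frac{2|t-s|}{\varepsilon}|u_n'(w^n)-u_n'(\tilde w^n)| .$$
The second bound holds because $u_n'(V_0^n)$ has total variation $2|u_n'(w^n)-u_n'(\tilde w^n)|$ on the circle. Therefore
$$\int\langle e^{tg}u'(V_t),V_s-V_t\rangle\,d\xi=\frac12\sum_ne^{tg^n}\int d_n(V_t^n,V_s^n)\,d\xi\le6K(s-t)^2. \tag{13}$$
Set $p:=c/K$ and
$$\rho:=p\int u'(V_0)\,d\xi,\qquad\sigma:=p\int u'(V_0)(V_0-x)\,d\xi .$$
Each summand of $\Psi$ is monotone, so $\Psi(V_0)\le\Psi(w)+\Psi(\tilde w)\le K$. By (2), we can fix $c$ so that $|\rho|+|\sigma|\le\rho_0$ and $6c\le\eta/2$.

Let $\Omega$ consist of the states $i$, with masses $\pi_i$, and of the circle, with $p$ times Lebesgue measure. Normalize by the total mass, which is at most $C$. Let $(X,W_t)$ equal $(x_i,w_i(t))$ in state $i$, and $(x,V_t)$ on the circle. With $Y_t:=W_t-X$ and $Z_t:=e^{tg}u'(W_t)$, relations (10), (12) and (13) give
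$$\Pi\,\mathbb E[Z_t]=0,\qquad\mathbb E\langle Z_t,Y_t\rangle=0,\qquad\mathbb E\langle Z_t,Y_s\rangle\le0\qquad(s,t\in[0,t_0]). \tag{14}$$

**STEP 4 (The cone).** The path $t\mapsto Y_t$ is continuous in $(L^\infty)^N$, so its closed convex hull $\mathcal C$ is compact in that space. Set $\mathcal B:=\mathbb R^N+\mathbb R_+\mathcal C$.

We check that $\mathcal B$ is closed in probability. The functional $V\mapsto\langle V(1)-V(2),x_\circ\rangle$ is continuous in probability and vanishes on constants. It equals $\langle x_\circ,x_\circ\rangle$ at $Y_0$, so it is bounded below by a positive number on $\mathcal C$, provided $t_0$ was chosen small enough in STEP 2. Suppose that $b_k+\lambda_kV_k$ converges in probability, with $b_k\in\mathbb R^N$, $\lambda_k\ge0$ and $V_k\in\mathcal C$. Applying the functional shows that $(\lambda_k)$ is bounded. Along a subsequence $\lambda_k$ and $V_k$ converge, hence so does $b_k$, and the limit lies in $\mathcal B$.

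By (14) and Lemma 4.1, $Y_t$ is the equilibrium transfer for the weights $e^{tg}$. Finally, $\int|V_t-V_s|\,d\xi\ge c|w-\tilde w|$ when $|t-s|/\varepsilon\in[\frac14,\frac12]$, and the circle has probability at least $c/K$. ∎

*Proof of Theorem 3.4.* By (2), $m_1$ is finite. For $j\ge1$ let $(\Omega_j,X_j,\mathcal B_j)$ be the economy of Proposition 4.5 for $\varepsilon_j:=2^{-j}$ and a pair attaining at least half of the supremum $m_1(\varepsilon_j)$. Form the disjoint union of these spaces, with $P(\Omega_j)$ proportional to $j^{-2}$ and $X=X_j$ on $\Omega_j$. Let $\mathcal B$ consist of the random vectors with deterministic sum whose restriction to each $\Omega_j$ lies in $\mathcal B_j$. This defines an economy.

Let $Y$ belong to any SORTE for the weights $e^{tg}$, and let $Z:=e^{tg}u'(X+Y)$. Every $V\in(\mathcal B_j)_H$, extended by zero, is a bounded element of $\mathcal B_H$. Hence $\mathbb E[\langle Z,V\rangle1_{\Omega_j}]\le0$. In particular the numbers $\mathbb E[\langle Z,Y\rangle1_{\Omega_j}]$ are nonpositive. By (1) they sum to zero, so they all vanish. Lemma 4.1 now shows that $Y|_{\Omega_j}$ is the equilibrium transfer of the $j$-th economy. This also proves uniqueness.

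Given $s<t$, choose $j$ with $\varepsilon_j/4<t-s\le\varepsilon_j/2$. Since $m_1$ is nondecreasing,
$$\mathbb E|Y_t-Y_s|\ge cj^{-2}m_1(\varepsilon_j)\ge c\,\frac{m_1(t-s)}{\log^2(t-s)} .$$
For the upper bound, apply Theorem 3.1 with $e^{sg}u$ in place of $u$. The constants in its proof are uniform in $s\in[0,t_0]$, and this replacement changes $K_\varepsilon$ by a bounded factor.

If $m_1(\varepsilon)=\varepsilon^{\theta+o(1)}$, then for every small $\beta>0$ the distance $\mathbb E|Y_t-Y_s|$ lies between $c_\beta|t-s|^{\theta+\beta}$ and $C_\beta|t-s|^{\theta-\beta}$. So the difference quotients diverge at every point. Moreover the curve and its inverse are Hölder maps, which places the dimension of the image between $1/(\theta+\beta)$ and $1/(\theta-\beta)$. ∎

## 5 Proof of Theorem 3.5 and Proposition 3.7

### 5.1 Transfers

For an admissible pair we write $K:=K_\varepsilon(w,\tilde w)\ge2$, $\Delta:=|w-\tilde w|$ and $L:=1+|w|+|\tilde w|$. Note that $D(w,\tilde w)\le\varepsilon^2K$.

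*Proof of Theorem 3.5.*

**1)** The pair $w=0$, $\tilde w=\varepsilon(e_1-e_2)$ has $K\le C$, so $m_q(\varepsilon)\ge c\varepsilon^q$.

On $S$ we have $\Psi(w)/|w|\to\infty$ as $|w|\to\infty$. Hence $\Delta/K$ is small for large $L$, uniformly in $\varepsilon$. For $L\le R$ we have $D\ge c_R\Delta^2$, so $\Delta/K\le C_R\varepsilon$. Thus $m_1(\varepsilon)\to0$.

Let $N=2$. At each point of the segment from $w$ to $\tilde w$, some coordinate is at most $M$, and for that coordinate $|u_n''|\ge c/L$. Therefore $D\ge c\Delta^2/L$. Since $L\le CK$ by (2), we get $\Delta\le C\varepsilon K$.

**2)** Set $\kappa:=1/r-1$ and $\Lambda:=K/\log K\ge\sqrt K$. Let $y$ be the componentwise minimum of $w$ and $\tilde w$, so that $\sum_ny^n\le NM-\Delta/2$.

For each $k$, the number $s:=(y^k)^-/\tau_k^-$ satisfies $se^s\le CK$. Either $s\le\frac12\log K$ or $e^s\le C\Lambda$. In both cases
$$y^k\ge-\tau_k^-\log\Lambda-C .$$
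Assume $\Delta>0$. As $\tilde w-w\in H$, there are two distinct indices $i,j$ at which $w$ and $\tilde w$ differ by at least $\Delta/(2N)$. By the definition of $r$,
$$y^i+y^j\le(\tau_i^++\tau_j^+)\,\kappa\log\Lambda+C-\Delta/2 .$$
One of the two indices, say $i$, thus satisfies $y^i\le\tau_i^+\kappa\log\Lambda+C-\Delta/4$. Since $\alpha_i\ge c$, it follows that $u_i'(y^i)\ge ce^{c\Delta}\Lambda^{-\kappa}$, and
$$\varepsilon^2K\ge d_i(w^i,\tilde w^i)\ge c\,\Delta\,(1-e^{-c\Delta})\,e^{c\Delta}\Lambda^{-\kappa}.$$
Consequently, for every fixed $b\ge2$,
$$\Delta^b\le C_b\,\varepsilon^2K^{1/r}(\log K)^{-\kappa}. \tag{15}$$

If $q\le2r$, the choice $b=2$ gives $\Delta^q\le C\varepsilon^qK$, which matches the lower bound in 1).

Let $q>2r$, and fix $\beta>0$ with $q-\beta q/(2r)>2r$. If $K\ge\varepsilon^{-\beta}$, the choice $b=q/r$ gives
$$\Delta^q/K\le C\varepsilon^{2r}(\log K)^{r-1}\le C\varepsilon^{2r}\big(\log\tfrac1\varepsilon\big)^{r-1}.$$
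If $K<\varepsilon^{-\beta}$, the choice $b=2$ gives the smaller bound $C\varepsilon^{q-\beta q/(2r)}$.

For the lower bound, let $i,j$ attain the minimum in the definition of $r$. Define $s$ by $se^{s/r}=\varepsilon^{-2}$, so that $s\asymp\log\frac1\varepsilon$. Take
$$w^i=\kappa\tau_i^+s,\qquad w^j=\kappa\tau_j^+s,\qquad w^k=-\tau_k^-s\ \ (k\ne i,j),\qquad\tilde w=w+e_i-e_j. \tag{16}$$
Then $w,\tilde w\in H$, $\Delta=2$, and
$$K\le C(se^s+\varepsilon^{-2}e^{-\kappa s})=2C\varepsilon^{-2r}s^{1-r}.$$

**3)** Here $K\ge cL^{1+\mu}$. By Assumption 2.1, $|u_n''|\ge cL^{-1-\nu}$ on $[-L,L]$, so $\Delta^2\le C\varepsilon^2KL^{1+\nu}$. Using $\Delta\le L$ and $\theta(\mu+\nu)\le2\mu$, we obtain
$$\Delta\le C\varepsilon^\theta K^{\theta/2}L^{\theta(1+\nu)/2+1-\theta}\le C\varepsilon^\theta K^{\theta/2}L^{(1+\mu)(1-\theta/2)}\le C\varepsilon^\theta K .$$
If $\theta=1$, the lower bound is in 1). Otherwise take $s:=\varepsilon^{-2/(\mu+\nu)}$ and $w:=(s,2s,-3s,0,\dots,0)$, and obtain $\tilde w$ by exchanging the first two coordinates. Then $K\le Cs^{1+\mu}$, so $\Delta/K\ge cs^{-\mu}=c\varepsilon^\theta$.

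**4)** Choose $\varepsilon_k\downarrow0$ with $\omega(\varepsilon_k)\le k^{-3}$. Let $u'(x)=1-x$ for $x\le0$. On $[0,\infty)$ choose a continuous risk aversion $\alpha\ge1$ with $\alpha(0)=1$, so large that $u'(k)\le\varepsilon_k^2$ for all integers $k\ge1$. Take $w:=(k,k+1,-2k-1,0,\dots,0)$ and again exchange the first two coordinates. Then $K_{\varepsilon_k}(w,\tilde w)\le Ck^2$, so $m_1(\varepsilon_k)/\omega(\varepsilon_k)\ge ck$. ∎

### 5.2 Prices and budgets

We need scenarios in which one agent suffers a very large loss. Let $\{k,l\}=\{1,2\}$, let $B$ be $\varepsilon^{-2}$ or $\varepsilon^{-3}$, and fix $b\in\mathbb R$. Denote by $\Sigma(k,B,b)$ the scenario
$$x=0,\qquad w=B(e_l-e_k),\qquad\tilde w=w+b(e_k-e_l).$$
By giving it **intensity** $\iota$ we mean giving it mass $\iota/(Bz^k)$.

In our applications $z^k\ge ce^{cB}$, the ratio $\beta:=\tilde z^k/z^k$ is bounded, and so are the other coordinates of $z$ and $\tilde z$. Those coordinates then make an exponentially small contribution, and as $\varepsilon\to0$
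$$\frac{F_\varepsilon(\Sigma(k,B,b))}{Bz^k}=\Big(0,\ -1,\ 0,\ \frac{1-\beta}{\varepsilon},\ 0,\ \frac{(\beta-1)b}{B\varepsilon^2}\Big)+o(1). \tag{17}$$

*Proof of Proposition 3.7.*

**1)** Since $\alpha_n\le C$, (2) gives $|u_n''|\le CK$ between $w^n$ and $\tilde w^n$. Hence
$$|u'(w)-u'(\tilde w)|^2\le CK\,D(w,\tilde w)\le C\varepsilon^2K^2 .$$
Also $|\tilde u'(\tilde w)-u'(\tilde w)|\le C\varepsilon K$. Theorem 3.1 now yields $\mathbb E|Z-\widetilde Z|\le C\varepsilon$. By (2), (3) and Markov's inequality, $P(W^1\le C)\ge1/2$, so $\lambda=\mathbb E[Z^1]\ge c$. Normalizing $Z$ and $\widetilde Z$ proves the claim.

**2)** Take $\tilde u=e^{\varepsilon g}u$ and the scenarios $\Sigma(1,\varepsilon^{-2},-1)$ and $\Sigma(2,\varepsilon^{-2},1)$. For small $\varepsilon$, their ratios satisfy $1+c\le\beta_1\le C$ and $0<\beta_2\le1-c$. Give them intensities $\eta/|\beta_1-1|$ and $\eta/|\beta_2-1|$.

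The fourth components in (17) cancel, so the total contribution of these scenarios to the integral of $F_\varepsilon$ has norm at most $C\eta$. For a small fixed $\eta>0$, Lemma 4.4 cancels this contribution with scenarios of total mass one. After normalization, Lemma 4.2 applies.

With respect to the unnormalized masses, $\int Z^1\asymp1$, $\int Z^1Y^1=O(1)$ and $\int(\widetilde Z^1-Z^1)=O(\varepsilon)$. In contrast,
$$\int(\widetilde Z^1\widetilde Y^1-Z^1Y^1)=-\eta+o(1),$$
where the term $-\eta$ comes from the first scenario. Since $a^1=\int Z^1Y^1/\int Z^1$, and similarly for $\tilde a^1$, the two budgets differ by at least $c\eta$. ∎

## 6 Exponential Case

Let $u_n(x)=1-e^{-\alpha_nx}$ with constants $\alpha_n>0$. Then $T=\mathbb R^N$, so Theorem 3.2 does not apply, and we perturb the risk aversions instead. The tails are exponential, and $r$ is the sum of the two smallest risk tolerances $1/\alpha_n$ divided by $\sum_n1/\alpha_n$.

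**Theorem 6.1.** *Let $q\ge1$, let $\varepsilon$ be small, and let $\tilde u_n(x)=1-e^{-\tilde\alpha_nx}$ with $|\tilde\alpha_n/\alpha_n-1|\le\varepsilon^2$. Then every economy satisfies*
$$\mathbb E|Y-\widetilde Y|^q\le Cm_q(\varepsilon).$$
*If $\tilde\alpha_1=(1+\varepsilon^2)\alpha_1$ and $\tilde\alpha_n=\alpha_n$ for $n\ge2$, then some finite economy, with $\mathcal B$ spanned by $\mathbb R^N$ and two random vectors, satisfies*
$$\mathbb E|Y-\widetilde Y|^q\ge c\,m_q(\varepsilon).$$

For identical agents, a relative increase of $\eta$ in one risk aversion can therefore move the transfers in $L^1(P)$ by order $\eta^{1/2}$ if $N\le4$, and by order $\eta^{2/N}(\log\frac1\eta)^{2/N-1}$ if $N\ge5$. Both orders are optimal.

*Proof.* Set $\xi_n(y):=\log(\tilde u_n'(y)/u_n'(y))$. Then $|\xi_n(y)|\le C\varepsilon^2(1+|y|)$.

**STEP 1 (Upper bound).** All exponential profiles have the same $M^\Phi$, and the integrability condition in $\mathcal Q_v$ means finite relative entropy. So (4) holds: the variable $J:=\langle Z-\widetilde Z,\widetilde W-W\rangle$ has nonpositive mean.

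Define $\widetilde\Psi$ from $\tilde u$ as $\Psi$ was defined from $u$, and let $\Gamma:=\Psi(W)+\widetilde\Psi(\widetilde W)$. The argument for (3) gives $\mathbb E[\Gamma]\le C$. In particular $\mathbb E[e^{c|W|}+e^{c|\widetilde W|}]\le C$.

A term $(u_n'(x)-\tilde u_n'(y))(y-x)$ can be negative only if $\alpha_n|y-x|\le|\xi_n(y)|$. For small $\varepsilon$ this implies $|y-x|\le C\varepsilon^2(1+\min\{|x|,|y|\})$. By (2), applied to $u$ and to $\tilde u$, we get $J\ge-C\varepsilon^2\Gamma$ everywhere.

Let $A:=\{|\widetilde W|\le c_1/\varepsilon\}$, with $c_1$ so small that $|\xi_n(\widetilde W^n)|\le\varepsilon$ on $A$. On this event $\Psi(\widetilde W)\le C\Gamma$, and (5) gives $J\ge\frac12D(W,\widetilde W)-C\varepsilon^2\Gamma$. It follows that $\mathbb E[K_\varepsilon(W,\widetilde W)1_A]\le C$, and hence
$$\mathbb E[|Y-\widetilde Y|^q1_A]\le Cm_q(\varepsilon).$$
By the exponential moment bound, the complement of $A$ contributes at most $Ce^{-c/\varepsilon}$, which is negligible compared with $m_q(\varepsilon)\ge c\varepsilon^q$.

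**STEP 2 (A substitute for Lemma 4.4).** Now let only $\alpha_1$ change, as in the statement. Then (6) holds with $g=0$.

The scenario $\Sigma(1,\varepsilon^{-2},\frac12)$ has ratio
$$\beta_\varepsilon=(1+\varepsilon^2)e^{\alpha_1(1-\varepsilon^2)/2}\longrightarrow\beta_0:=e^{\alpha_1/2}>1 .$$
The scenario $\Sigma(2,\varepsilon^{-3},\alpha_2^{-1}\log2)$ has ratio $1/2$. Give them intensities $1$ and $2(\beta_\varepsilon-1)$. Their total mass tends to zero, and the fourth components in (17) cancel. Their joint contribution $f_\varepsilon$ to the integral of $F_\varepsilon$ thus converges to
$$f:=\big(0,\ 1-2\beta_0,\ 0,\ 0,\ 0,\ \tfrac12(\beta_0-1)\big).$$
The last coordinate of $f$ is positive. By Lemma 4.3, no nonzero linear functional is nonnegative both at $f$ and on the range of $F$.

We may therefore repeat the proof of Lemma 4.4, with $f$ and $f_\varepsilon$ added to the two hulls. We obtain $\delta>0$ such that, for small $\varepsilon$, every vector of norm at most $\delta$ is the integral of $F_\varepsilon$ against a finitely supported positive measure of mass at most one.

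**STEP 3 (Lower bound).** Take the pair $(0,\varepsilon(e_1-e_2))$ if $q\le2r$, and the pair (16) if $q>2r$. It attains $m_q(\varepsilon)$ up to a constant, and satisfies $|w-\tilde w|\le2$ and $|w|\le C\log\frac1\varepsilon$.

At both $w$ and $\tilde w$, the bound on $\xi_n$ and (2) give $|\tilde u'-u'|\le C\varepsilon^2K_\varepsilon(w,\tilde w)$. Replacing $\tilde u$ by $u$ therefore changes $F_\varepsilon(w,\tilde w,0)+F_\varepsilon(\tilde w,w,0)$ by at most $CK_\varepsilon(w,\tilde w)$. The computation leading to (7) is valid for $g=0$, so (7) holds here as well.

Give these two scenarios mass $c/K_\varepsilon(w,\tilde w)$ each, cancel their contribution by STEP 2, and normalize. Lemma 4.2 yields the required economy. ∎

## A Appendix: Auxiliary results

**Lemma A.1.** *Under Assumption 2.1, each $u_n$ is strictly concave, with $u_n'(-\infty)=\infty$ and $u_n'(+\infty)=0$. If $\mathbb E[v_n(\lambda\,dQ/dP)]$ is finite for one $\lambda>0$, it is finite for all $\lambda>0$. If $\tilde u$ also satisfies Assumption 2.1 and $|\log(\tilde u_n'/u_n')|\le1$ for all $n$, then $u$ and $\tilde u$ give the same $M^\Phi$ and $\mathcal Q_v$.*

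*Proof.* We drop the index $n$ and normalize $u(0)=\tilde u(0)=0$, so that $v\ge0$. Strict concavity is clear, and the limits of $u'$ follow by integrating the lower bound on $\alpha$.

The function $I:=(u')^{-1}=-v'$ satisfies $|yI'(y)|\le(1+|I(y)|)/c_0$. Hence $1+|I|$ varies by a factor of at most $2^{1/c_0}$ on each interval $[y,2y]$. Moreover,
$$v(y)\ge\int_{y/2}^y|I|\quad\text{for }y\ge2u'(0),\qquad v(y)\ge\int_y^{2y}|I|\quad\text{for }y\le u'(0)/2 .$$
Therefore $y(1+|I(y)|)\le C(v(y)+y)$ for all $y>0$. Integrating $v'$ from $y$ to $\lambda y$ gives $v(\lambda y)\le C_\lambda(v(y)+y)$, which proves the second claim.

For the last claim, the Young functions of $u$ and $\tilde u$ are comparable, so the Orlicz hearts agree. Also $\tilde u\le\max\{eu,u/e\}$, which gives $\tilde v(y)\le\max\{e\,v(y/e),\,v(ey)/e\}$. The same holds with the roles exchanged, and the second claim applies. ∎

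**Lemma A.2.** *Every SORTE satisfies (1).*

*Proof.* By conditions 1 and 2 of Definition 2.2, $Y$ maximizes $\sum_n\mathbb E[u_n(X^n+V^n)]$ over $V\in\mathcal L$ with $\sum_nE_{Q^n}[V^n]\le0$. The maximum is finite, by Fenchel's inequality and because $V=0$ is feasible. By strict monotonicity, $a^n=E_{Q^n}[Y^n]$ and $\sum_na^n=0$.

Let $V$ be bounded, vanish outside $\{|Y|\le k\}$, and satisfy $\sum_nE_{Q^n}[V^n]=0$. Differentiating in the direction $V$ gives $\mathbb E\langle Z,V\rangle=0$. So $Z$ is a scalar multiple of $dQ/dP$ on $\{|Y|\le k\}$. Since $Z>0$, the multiple is positive and is the same for all large $k$. Finally, $\mathbb E\langle Z,Y\rangle=\lambda\sum_na^n=0$. ∎
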